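\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\rel}[1]{\mathsf{#1}}
\newcommand{\Set}{\mathcal{S}}
\newcommand{\Run}{\mathcal{R}}
\newcommand{\Src}{\mathsf{S}}
\newcommand{\Trg}{\mathsf{T}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\ssol}{\mathsf{ssol}}
\newcommand{\scert}{\mathsf{scert}}
\newcommand{\SCERT}{\mathsf{SCERT}}
\newcommand{\inp}{\mathsf{in}}
\newcommand{\new}{\mathsf{new}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\coNP}{\textup{coNP}}
\newcommand{\PTIME}{\textup{PTIME}}
\newcommand{\coNEXP}{\textup{coNEXPTIME}}

\title{Querying Data Exchange Settings Beyond Weak Acyclicity}
\author{Claude}
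\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supported solutions were proposed by Calautti, Greco, Molinaro and Trubitsyna as a semantics for first-order queries in data exchange. They showed that query answering is in $\coNP$ in data complexity for weakly-acyclic settings, and exhibited one setting for which it is undecidable.

This paper studies where the boundary lies. We extend the $\coNP$ bound to \emph{tame} settings, which include all weakly-acyclic settings and also settings whose chase does not terminate. We then prove a converse for settings without EGDs in which each target TGD either has one body atom and one head atom, or takes its frontier from positions of finite rank. If such a setting is not tame, query answering is undecidable when the query is part of the input, and it is undecidable for a fixed query once one TGD copying a fresh binary relation is added. When all target TGDs have one body atom and one head atom, we obtain for the setting with this copying TGD a decidable trichotomy into $\PTIME$, $\coNP$-complete and undecidable. Finally, we show that the dichotomy fails if unrestricted two-atom heads or two-atom bodies are admitted.
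\end{abstract}

\noindent\textbf{Keywords:} Data Exchange, Supported Solutions, First-Order Queries, Decidability, Dichotomy

\tableofcontents

\section{Introduction}

A data exchange setting uses tuple-generating dependencies (TGDs) and equality-generating dependencies (EGDs) to describe how a source database is translated into a target database. A source usually has many valid translations, called solutions, and a query is answered by returning the tuples on which they all agree~\cite{FKMP05}. Classical solutions may contain arbitrary extra facts, which makes them a poor basis for queries with negation. This has led to several closed-world semantics~\cite{HLS11,Hernich11}.

The \emph{supported solutions} of Calautti et al.~\cite{CGMT23} are obtained by choosing values for the existential variables of each TGD, as a function of its frontier, and keeping only the facts that follow from these choices. Their main complexity theorem says that, for every weakly-acyclic setting and every first-order (FO) query, certain answering over supported solutions is in $\coNP$~\cite[Theorem~7]{CGMT23}. They also give a weakly-acyclic setting for which the problem is $\coNP$-hard, and a setting that is not weakly-acyclic for which it is undecidable~\cite[Theorems~8 and~6]{CGMT23}. These results do not tell us what happens for any other setting that is not weakly-acyclic, and very similar settings turn out to behave differently.

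\begin{example}\label{ex:manager}
Suppose that a binary source relation is copied to the target relation $\rel{Mgr}$, which associates employees with their managers, and that managers must have managers too:
\[
\rho_1=\rel{Mgr}(x,y)\rightarrow\exists z\,\rel{Mgr}(y,z).
\]
If the source only says that $\rel{bob}$ manages $\rel{ann}$, then every employee other than $\rel{ann}$ has exactly one manager in every supported solution. The chase runs forever, and there are supported solutions of arbitrarily large size. Nevertheless, we will see that every FO query can be answered in $\coNP$. Suppose now that managers must also have an office:
\[
\rho_2=\rel{Mgr}(x,y)\rightarrow\exists z\,\rel{Office}(y,z).
\]
Although $\rho_2$ adds no recursion, it becomes undecidable whether a given FO query is certainly true.
\end{example}

A natural attempt to go beyond weak acyclicity is to require only that the chase terminates on every source instance~\cite{Marnette09}. Example~\ref{ex:manager} shows that this is not necessary for decidability. It is not sufficient either.

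\begin{example}\label{ex:terminating}
Copy a unary source relation to $A$, and take the target TGDs
\[
A(x)\rightarrow\exists y,z,u\;B(x,y,z,u),\qquad B(x,y,y,u)\rightarrow A(y).
\]
The chase assigns distinct nulls to $y$ and $z$, so it never applies the second TGD and always terminates. A supported solution may assign the same value to $y$ and $z$, and may do so repeatedly. Our results imply that it is again undecidable whether a given FO query is certainly true.
\end{example}

In this paper, we show that what matters is how often an existential variable can \emph{reuse} a value. Roughly, a setting is \emph{tame} if, while a supported solution is built, only polynomially many steps reuse a value or combine values from different earlier steps. Every weakly-acyclic setting is tame, and so is the first setting of Example~\ref{ex:manager}. We prove that for every tame setting, with arbitrary TGDs and EGDs, every FO query can be answered in $\coNP$ (Theorem~\ref{thm:upper}).

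Our main result is that tameness is the exact boundary for \emph{almost-linear} settings (Theorem~\ref{thm:dichotomy}). These are the settings without EGDs in which each target TGD either is linear, i.e., has one body atom and one head atom, or takes its frontier from positions of finite rank. They include all weakly-acyclic settings without EGDs. For \emph{every} almost-linear setting that is not tame, query answering is undecidable when the query is part of the input. It is also undecidable for a fixed query, once a TGD is added that copies a fresh binary relation to the target.

When all target dependencies are linear TGDs, we can say more. For the setting extended with the copying TGD, either all queries are in $\PTIME$, or all are in $\coNP$ and some query is $\coNP$-complete, or some query is undecidable, and one can decide which case holds (Theorem~\ref{thm:trichotomy}). For these settings, this addresses the problem of identifying tractable cases raised in~\cite{CGMT23}. For inclusion dependencies over relations copied from the source, the three cases can be read off the dependency graph (Theorem~\ref{thm:ids}).

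Finally, we show that the restrictions on heads and bodies are both needed. With two atoms in either of them, there are settings whose hardest queries are $\coNEXP$-complete (Theorem~\ref{thm:limits}).

\section{Preliminaries}

\textbf{Basics.} A schema is a finite set of relations, and a position is a relation together with one of its argument places. An instance $I$ is a finite set of facts over a countably infinite set of constants, and $\dom(I)$ is the set of its constants. We will not need nulls. A query is an FO formula, possibly with equality and constants, evaluated over the active domain. Its output on an instance $J$ is written $Q(J)$.

\smallskip\noindent
\textbf{Data Exchange Settings.} A TGD has the form $\varphi(\mathbf x,\mathbf y)\rightarrow\exists\mathbf z\,\psi(\mathbf y,\mathbf z)$, where the body $\varphi$ and the head $\psi$ are conjunctions of atoms. The variables $\mathbf y$ occurring in both form its \emph{frontier}. An EGD has the form $\varphi(\mathbf x)\rightarrow x=x'$. A \emph{setting} $\Set=\langle\Src,\Trg,\Sigma_{st},\Sigma_t\rangle$ consists of disjoint source and target schemas, a finite set $\Sigma_{st}$ of source-to-target TGDs, and a finite set $\Sigma_t$ of TGDs and EGDs over $\Trg$.

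We write $\Sigma=\Sigma_{st}\cup\Sigma_t$, and $C$ for the set of constants in $\Sigma$. Throughout, $w\geq1$ bounds the number of variables in a TGD head, $m\geq 1$ bounds the number of atoms in a TGD body, and $d=|\Sigma|\cdot(w+|C|)^w$.

\smallskip\noindent
\textbf{Classes of Settings.} The \emph{dependency graph}~\cite{FKMP05} has the target positions as nodes. If a frontier variable $y$ of a target TGD occurs at the body position $\pi$, there is a \emph{normal} edge from $\pi$ to each head position of $y$, and a \emph{special} edge from $\pi$ to each head position of an existential variable. The \emph{rank} of a position is the supremum of the number of special edges on the walks that end in it. It is infinite iff the position is reachable from a cycle with a special edge. A setting is \emph{weakly-acyclic} if all ranks are finite.

A target TGD is \emph{bounded} if each of its frontier variables has a body occurrence at a position of finite rank. It is \emph{linear} if its body and its head are single atoms, in which constants and repeated variables are allowed. A setting without EGDs is \emph{linear} if all its target TGDs are linear, and \emph{almost-linear} if each of them is linear or bounded. Neither notion restricts $\Sigma_{st}$.

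\smallskip\noindent
\textbf{Supported Solutions.} The following notions are from~\cite{CGMT23}. An \emph{ex-choice} $\gamma$ assigns constants to the existential variables of each TGD, for each tuple of constants for its frontier. The set $\Sigma^\gamma$ consists of the EGDs of $\Sigma$ and the ground versions of its TGDs that agree with $\gamma$. A target instance $J$ is a \emph{supported solution} of a source instance $I$ if, for some $\gamma$, it is an inclusion-minimal target instance such that $I\cup J$ satisfies $\Sigma^\gamma$. The set of supported solutions is $\ssol(I,\Set)$, and $\scert_\Set(I,Q)=\bigcap_{J\in\ssol(I,\Set)}Q(J)$. For fixed $\Set$ and $Q$, we study the following problem.
\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM}: & $\SCERT(\Set,Q)$\\
{\small INPUT}: & A source instance $I$ and a tuple $\bt$ of constants.\\
{\small QUESTION}: & Does $\bt$ belong to $\scert_\Set(I,Q)$?
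\end{tabular}}
\end{center}
The variant in which $Q$ is also part of the input is denoted $\SCERT(\Set)$.

\smallskip\noindent
\textbf{Monadic Second-Order Logic.} We use two standard facts about monadic second-order logic (MSO) over finite structures with a finite vocabulary of relation and constant symbols.
\begin{itemize}
\item[(F1)] For all $k$ and $q$, the structures with $k$ distinguished elements fall into finitely many classes under equivalence for MSO formulas of quantifier rank $q$. If a structure is the union of two parts that share only the distinguished elements, replacing one part by an equivalent one preserves all MSO sentences of rank $q$~\cite{Makowsky04}.
\item[(F2)] Given an MSO sentence and a number $k$, it is decidable whether the sentence has a finite model of treewidth at most $k$~\cite{Courcelle90}.
\end{itemize}

\section{Tame Settings}

The goal of this section is to define tame settings. We first describe supported solutions operationally, following the non-deterministic chase in the proof of~\cite[Theorem~7]{CGMT23}.

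A \emph{trigger} is a pair $(\rho,\bt)$, where $\rho\in\Sigma$ is a TGD and $\bt$ is a tuple of constants for its frontier. It is \emph{active} in a set of facts if some homomorphism from the body of $\rho$ to that set maps the frontier to $\bt$. It is \emph{over} a set $X$ if all entries of $\bt$ are in $X$. Note that there are at most $d$ triggers over $C\cup X$ when $|X|\leq w$. A \emph{step} consists of a trigger and of constants, called \emph{witnesses}, for the existential variables. The head of a step is the corresponding ground version of the head of its TGD.

\begin{definition}[Run]
A \emph{run} of a source instance $I$ is a finite sequence of steps with pairwise distinct triggers, each of which is active in the union of $I$ and the heads of the earlier steps. The \emph{result} $J$ of the run is the union of all its heads. The run is \emph{complete} if it uses every trigger that is active in $I\cup J$.
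\end{definition}

\begin{lemma}\label{lem:runs}
The supported solutions of $I$ are the results of complete runs of $I$ that satisfy the EGDs. Moreover, for every constant $\star$, every run can be extended to a complete one by steps whose witnesses all equal $\star$.
\end{lemma}
\begin{proof}
Ground TGDs are Horn clauses, and EGDs are preserved under taking subsets. Hence, $J$ is supported via $\gamma$ iff it is the least set of target facts that together with $I$ satisfies the TGDs of $\Sigma^\gamma$, it is finite, and it satisfies the EGDs. If this least set is finite, applying active triggers one at a time, with the witnesses given by $\gamma$, yields a complete run that computes it. Conversely, the result of a complete run is the least set for any $\gamma$ that agrees with the run. The second claim holds because there are finitely many triggers over a finite set of constants.
\end{proof}

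The next lemma is the counting argument of~\cite[Theorem~3.9]{FKMP05}, applied to runs. All our polynomials are taken to be non-decreasing.

\begin{lemma}\label{lem:rank}
From $\Set$ one can compute a polynomial in $|I|$ that bounds, in every run of every $I$, both the number of constants at positions of finite rank and the number of steps whose TGD is source-to-target or bounded.
\end{lemma}
\begin{proof}
There are polynomially many source-to-target steps. Let $V_i$ be the set of constants at positions of rank at most $i$, with $V_{-1}=\emptyset$. Consider the first step that puts a constant $c\notin C$ at such a position, and suppose it is a target step. It cannot do so through a frontier variable, whose body positions would have rank at most $i$. So $c$ is a witness and, because of the special edges, the trigger is over $V_{i-1}$. There are at most $|\Sigma|(|V_{i-1}|+1)^w$ such triggers. By induction each $V_i$ has polynomial size, and finite ranks do not exceed the number of positions. The triggers of bounded TGDs in the run are over the union of these sets.
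\end{proof}

For a step $s$, let $\inp(s)$ be the set of constants outside $C$ in its trigger, and let $\new(s)$ be the set of its witnesses outside $C\cup\inp(s)$. Then $\val(s)=\inp(s)\cup\new(s)$ is the set of constants outside $C$ in the head of $s$, and $|\val(s)|\leq w$. A constant of $\new(s)$ is new only from the point of view of $s$, and may well occur elsewhere in the run. On the other hand, a constant outside $C\cup\dom(I)$ is always new in the first step that contains it.

\begin{definition}[Tame Setting]
A step $s$ of a run of $I$ \emph{clashes} if some constant of $\new(s)$ belongs to $\dom(I)$, or to $\new(s')$ for another step $s'$ of the run. The step $s$ is \emph{regular} if it does not clash and $\inp(s)\subseteq\val(s')$ for some earlier step $s'$. A setting is \emph{tame} if there is a polynomial $p$ such that every run of every source instance $I$ has at most $p(|I|)$ irregular steps.
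\end{definition}

By Lemma~\ref{lem:rank}, weakly-acyclic settings are tame. Moreover, a step of a linear target TGD is regular unless it clashes. Hence, an almost-linear setting is tame iff the number of clashing steps is polynomially bounded.

\begin{example}
In the first setting of Example~\ref{ex:manager}, a chain of managers ends as soon as it reaches a person whose manager has already been chosen. Thus, clashes are rare, and Theorem~\ref{thm:ids} will confirm that the setting is tame. With $\rho_2$, all managers of an arbitrarily long chain can be given the same office, so the setting is not tame. The setting of Example~\ref{ex:terminating} is not tame either. From $A(c_0)$ one can derive $B(c_i,c_{i+1},c_{i+1},\star)$ for arbitrarily many $i$, and all these steps clash on $\star$.
\end{example}

\section{Complexity}

We now prove the upper bound. The supported solutions of a tame setting can be arbitrarily large, so we cannot just guess one. We show instead that a run splits into polynomially many parts with small boundaries, each of which can be shrunk without the query noticing.

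We start with a standard observation on rooted forests. A node counts as a descendant of itself.

\begin{lemma}\label{lem:pieces}
Consider a finite forest whose nodes have at most $d$ children, and a set $Z$ of nodes containing the roots. There is a set $Z'\supseteq Z$ with $|Z'|\leq2|Z|$ whose removal leaves at most $d|Z'|$ connected components, called \emph{pieces}, such that for each piece at most one node of $Z'$, called its \emph{exit}, has its parent in the piece.
\end{lemma}
\begin{proof}
Let $Z'$ be the closure of $Z$ under lowest common ancestors, which has at most $2|Z|$ elements. The top node of each piece is a child of a node of $Z'$. If a piece had two exits, it would contain their lowest common ancestor.
\end{proof}

We encode an instance $I$ with a run $\Run$ as a structure whose elements are the facts of $I$, the steps of $\Run$, and constants. Unary relations give the sort of each element, the relation of each fact and the TGD of each step. Binary relations link a fact to its $i$-th argument, and a step to the value of its $i$-th head variable. Some constants, including those of $C$, are named by constant symbols. The order of the steps is not recorded.

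Being the encoding of a run is expressible in MSO. Indeed, well-formedness and distinctness of triggers are FO properties. The steps can be suitably ordered iff, for every proper subset $X$ of the steps, some step outside $X$ has a trigger that is active in $I$ together with the heads of $X$. The result of the run is FO-definable in the encoding. Thus, completeness, the EGDs and every query over the result are expressible as well.

\begin{lemma}\label{lem:tree}
Consider a run of $I$. Arrange its steps in a forest whose roots are the irregular steps, by giving each regular step $s$ an earlier parent $s'$ with $\inp(s)\subseteq\val(s')$. Let $K$ consist of the named constants, of $\dom(I)$, and of the constants of the irregular steps. Then:
\begin{enumerate}
\item every step has at most $d$ children;
\item for each constant $c\notin K$ of the run, the steps containing $c$ form a connected subtree, whose top is the only step in which $c$ is new;
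\item the encoding has treewidth at most $|K|+w$.
\end{enumerate}
\end{lemma}
\begin{proof}
The children of $s$ have distinct triggers over $C\cup\val(s)$, which gives Item~1. All steps containing $c\notin K$ are regular. So $c$ is new in exactly one of them, and each of the others shares $c$ with its parent. This gives Item~2. For Item~3, use the bag $K\cup\{s\}\cup\val(s)$ at each step $s$ of the forest. Attach the roots, and a bag $K\cup\{\alpha\}$ for each $\alpha\in I$, to a common bag $K$.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider a tame setting $\Set$, possibly with EGDs. Then $\SCERT(\Set,Q)$ is in $\coNP$ for every query $Q$, and $\SCERT(\Set)$ is decidable.
\end{theorem}
\begin{proof}
Name the constants of $\Sigma$ and $Q$, and the entries of $\bt$. Let $\Phi$ be an MSO sentence stating that a structure encodes a complete run whose result $J$ satisfies the EGDs and has $\bt\notin Q(J)$. The sentence depends only on $\Set$ and $Q$. Let $q\geq1$ be its quantifier rank.

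Assume $\bt\notin\scert_\Set(I,Q)$. By Lemma~\ref{lem:runs}, the encoding of some run of $I$ satisfies $\Phi$. Take the forest and the set $K$ of Lemma~\ref{lem:tree}. Since $\Set$ is tame, $K$ has polynomial size. Let $Z$ consist of the irregular steps and of the steps $s$ with $\new(s)\cap K\neq\emptyset$. Regular steps have disjoint sets of new constants, so $Z$ has polynomial size too. Apply Lemma~\ref{lem:pieces} to $Z$.

Let $H$ be a piece with top $a$ and exit $b$. Its \emph{boundary} is $C\cup\inp(a)\cup\inp(b)$, where the last set is omitted if there is no exit. Let $c$ be a constant of $H$ outside the boundary. As $c\notin\inp(a)$, by climbing from an occurrence of $c$ we meet a step of $H$ in which $c$ is new. This step is not in $Z$, so $c\notin K$. By Lemma~\ref{lem:tree}, the steps containing $c$ form a subtree with its top in $H$. As $c\notin\inp(b)$, this subtree lies within $H$.

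Hence, the part of the encoding formed by the steps of $H$, their constants and the boundary meets the rest only in the boundary, which has at most $|C|+2w$ elements. By (F1), we can replace this part by a smallest equivalent structure. Its size is bounded by a constant depending only on $\Set$ and $q$, and it contains no source facts, since the original part has none. We do this for each piece in turn. The final structure has polynomial size, satisfies $\Phi$, and has the same source facts and named constants as before.

Thus, $\bt\notin\scert_\Set(I,Q)$ iff there is a complete run of $I$ of polynomial length whose result $J$ satisfies the EGDs and has $\bt\notin Q(J)$. Such a run can be guessed and verified in polynomial time.

For the second claim, given $I$, $Q$ and $\bt$, also name the constants of $I$. Conjoin $\Phi$ with an FO sentence fixing the source facts and the equalities and inequalities among named constants. By tameness and Lemma~\ref{lem:tree}, we can compute a bound on the treewidth of the encodings of all runs of $I$. The claim follows from (F2).
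\end{proof}

\section{Undecidability via Pumping}\label{sec:lower}

The goal of this section is to prove a converse of Theorem~\ref{thm:upper} for almost-linear settings. Starting from a run with many clashes, we first undo most of them, and then find portions of the run that can be repeated. In the repeated portions we reintroduce clashes at places of our choice, so as to draw an arbitrary graph of maximum degree three. Fix an almost-linear setting $\Set$ and a run $\Run$ of a source instance $I$.

\smallskip\noindent
\textbf{Unfolding.} A step is \emph{linear} if its TGD is a linear target TGD, and is an \emph{anchor} otherwise. By Lemma~\ref{lem:rank}, there are polynomially many anchors. From now on, we use the forest whose roots are the anchors, and in which the parent of a linear step is an earlier step whose head contains a fact that activates it. Again, each step has at most $d$ children. For each anchor, fix at most $m$ earlier steps whose heads, together with $I$, activate it. These steps and the anchors themselves are \emph{protected}.

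The \emph{origin} of $c\in\val(s)$ at $s$ is the pair $(s,c)$ if $s$ is an anchor or $c\in\new(s)$. Otherwise, it is the origin of $c$ at the parent of $s$. Consider each origin $(s,c)$ that is not the origin of $c$ at any protected step. Replace $c$ by an unused constant $c_s$ in all the steps at which $c$ has this origin. We say that $c_s$ is \emph{private} and is \emph{born} at $s$. Let $\Run^\circ$ be the resulting sequence, and let $\kappa$ send each $c_s$ to $c$ and fix all other constants.

The sequence $\Run^\circ$ is a run of $I$. Its triggers are distinct, because $\kappa$ maps them to those of $\Run$. Anchors remain active, because protected steps are unchanged. A linear step remains active, because its trigger is renamed in the same way as the head of its parent. A private constant occurs only in a connected subtree whose top is the step at which it is born.

Let $Z$ consist of the protected steps and of the steps appearing in the origins of their constants. Apply Lemma~\ref{lem:pieces} to $Z$. Both $|Z'|$ and the number of pieces are bounded by a polynomial in $|I|$ that can be computed from $\Set$. Every step $s$ in a piece is linear and unprotected, and in $\Run^\circ$ all constants of $\new(s)$ are private.

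\smallskip\noindent
\textbf{Loops.} We now work in $\Run^\circ$. For a step $e$, let $\Out(e)$ be the set of triggers over $C\cup\inp(e)$ that are used by steps which are not descendants of $e$. If $b$ is a proper descendant of $a$, the \emph{block} of $(a,b)$ consists of the descendants of $a$ that are not descendants of $b$.

\begin{definition}[Loop]
The pair $(a,b)$ is a \emph{loop} if its block lies within a piece, and there is a bijection $\theta:\inp(a)\rightarrow\inp(b)$, extended by the identity on $C$, such that \emph{(i)} $\theta$ maps the trigger of $a$ to that of $b$, \emph{(ii)} $\theta$ is the identity on $P=\inp(a)\cap\inp(b)$, and \emph{(iii)} $\theta(\Out(a))=\Out(b)$. A constant is \emph{internal} to the loop if it is born in the block and is not in $\inp(b)$.
\end{definition}

The constants of the block outside $C$ are partitioned into $P$, $\inp(a)\setminus P$, $\inp(b)\setminus P$ and the internal constants. Those of the last two kinds are the ones born in the block. Internal constants occur in no step outside the block.

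\begin{lemma}\label{lem:loops}
From $\Set$ and $k,\ell\geq1$ one can compute a number $B(k,\ell)$ with the following property. If at least $B(k,\ell)$ private constants born in one piece are marked, then there are $k$ loops with pairwise disjoint blocks, each having at least $\ell$ marked internal constants.
\end{lemma}
\begin{proof}
The \emph{weight} of a step of the piece is the number of marked constants born at its descendants. Starting from the top, move to a heaviest child within the piece for as long as possible. Consecutive weights $u,u'$ satisfy $u'\leq u\leq du'+w$, and the last weight is at most $w$. So, if the first weight exceeds $w(d+1)^j$, the path has more than $j$ distinct weights. By taking $B(k,\ell)$ large, we can therefore find on the path any prescribed number of steps whose weights pairwise differ by at least $\ell+w$.

The \emph{type} of a step $e$ consists of its trigger and of $\Out(e)$, with the constants of $\inp(e)$ renamed by their order of first occurrence in the trigger. The number of types has a bound computable from $\Set$. By the pigeonhole principle and Ramsey's theorem, we can select $e_1,\ldots,e_{k+2}$ among the steps above, in path order, so that they have the same type and their frontier tuples $\bt_1,\ldots,\bt_{k+2}$ satisfy the following: the set $\{(u,v)\mid\bt_i[u]=\bt_j[v]\}$ is the same for all $i<j$.

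For each $i$, the map $\theta:\bt_i[u]\mapsto\bt_{i+1}[u]$ satisfies (i) and (iii), as the types agree. If $\bt_i[u]=\bt_{i+1}[v]$, then $\bt_1[u]=\bt_3[v]=\bt_2[u]$, and therefore $\bt_i[u]=\bt_{i+1}[u]$. This gives (ii). The $k+1$ blocks of the pairs $(e_i,e_{i+1})$ are disjoint, and a block that leaves the piece contains the exit. Hence, at least $k$ of the pairs are loops. At least $\ell+w$ marked constants are born in each block, and at most $w$ of them are not internal.
\end{proof}

Two distinct private constants are \emph{twins} if they have the same image under $\kappa$.

\begin{lemma}\label{lem:twins}
From $\Set$ one can compute a polynomial $p_\Set$ with the following property. If $\Run$ has more than $p_\Set(|I|)$ clashing steps, then $\Run^\circ$ has loops $\lambda_1,\lambda_2$, which are equal or have disjoint blocks, and twins $c^1,c^2$ that are internal to $\lambda_1$ and $\lambda_2$, respectively.
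\end{lemma}
\begin{proof}
Group the private constants born in pieces by their image under $\kappa$. Consider a step $s$ in a piece that clashes in $\Run$ on a constant $c$. If $c_s$ is alone in its group, then $c$ is in $\dom(I)$ or is new, in $\Run$, in a step of $Z'$. This happens for at most $|\dom(I)|+w|Z'|$ steps. So all but polynomially many clashing steps give birth to a member of a group of size at least two. A group of size $g\geq2$ contains at least $g/3$ disjoint pairs of twins.

Let $B_2=B(3,1)$ and $B_1=B(1,B_2+w)$. There are polynomially many pairs of pieces. Hence, for a suitable $p_\Set$, there are pieces $H_1,H_2$, possibly equal, and $B_1$ disjoint pairs of twins whose first members are born in $H_1$ and whose second members are born in $H_2$. By Lemma~\ref{lem:loops}, some loop $\lambda_1=(a,b)$ has $B_2+w$ of the first members as internal constants. If the partner of one of them is also internal to $\lambda_1$, take $\lambda_2=\lambda_1$.

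Otherwise, at most $w$ of these partners are born in the block of $\lambda_1$, so at least $B_2$ are born outside it. Lemma~\ref{lem:loops} gives three loops with disjoint blocks, each having one of the latter partners as an internal constant. Each of the three blocks is connected and has a step outside the block of $\lambda_1$. If it also meets that block, it must contain $a$ or $b$. Hence, one of the three is disjoint from the block of $\lambda_1$, and we take its loop as $\lambda_2$.
\end{proof}

\noindent
\textbf{Pumping.} Let $(a,b)$ be a loop and $n\geq2$. To \emph{pump} the loop, we replace its block by $n$ copies, the $i$-th being the image of the block under an injective renaming $\nu_i$. Each $\nu_i$ is the identity on $C\cup P$. Moreover, $\nu_1$ is the identity on $\inp(a)$, $\nu_n$ is the identity on $\inp(b)$, and
\[
\nu_{i+1}(c)=\nu_i(\theta(c))\qquad\text{for }c\in\inp(a)\text{ and }1\leq i<n.
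\]
Subject to these requirements, all values are distinct unused constants, which we call \emph{fresh}. The copies are inserted in order at the place of $a$. The steps outside the block are unchanged.

\begin{lemma}\label{lem:pump}
Pumping one loop of $\Run^\circ$, or two loops with disjoint blocks, yields a run of $I$ in which no fresh constant occurs at a position of finite rank. Moreover, every trigger in the block of a loop contains a constant outside $C\cup P$.
\end{lemma}
\begin{proof}
We first observe that
\begin{equation}\label{eq:shift}
\text{if a trigger $\tau$ of the block is over $C\cup\inp(a)$, then $\theta(\tau)$ is not a trigger of the block.}
\end{equation}
Otherwise, $\theta(\tau)\in\Out(b)$, so $\tau\in\Out(a)$, and $\tau$ would be used twice in $\Run^\circ$. Since $\theta$ fixes $C\cup P$, the last claim of the lemma follows.

The first copy starts with the trigger of $a$. The $i$-th copy of the parent of $b$ activates the first trigger of the next copy or, when $i=n$, the trigger of $b$. No other step outside the block depends on the block, which has no protected steps. So all triggers are active when they are used.

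A copied trigger without fresh constants is equal to its original. As the original has a constant outside $C\cup P$, this happens for at most one of its copies. Thus, the triggers without fresh constants are pairwise distinct. Two equal triggers with a fresh constant would have to be $\nu_i(\tau')$ and $\nu_{i+1}(\tau)$, for triggers $\tau,\tau'$ of the same block. Then $\tau$ is over $C\cup\inp(a)$ and $\tau'=\theta(\tau)$, contradicting~\eqref{eq:shift}. Hence, we have a run.

Finally, suppose that a step of the block puts a constant $c\notin C\cup P$ at a position of finite rank. Then, for every $n$, the pumped run has the $n$ distinct constants $\nu_i(c)$ at that position. This contradicts Lemma~\ref{lem:rank}.
\end{proof}

\noindent
\textbf{Defining Graphs.} We use the theorem of Akiyama, Exoo and Harary~\cite{AEH80} that the edges of a cubic graph can be partitioned into two \emph{linear forests}, i.e., disjoint unions of paths. The same then holds for every graph of maximum degree at most three, as such a graph is a subgraph of a cubic one.

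\begin{lemma}\label{lem:graphs}
Assume that $\Run$ has more than $p_\Set(|I|)$ clashing steps. There are a finite set $D$ of constants and FO formulas $\rel{node}(u)$, $\rel{same}(u,v)$, $\rel{edge}(u,v)$ over $\Trg$ with the following property. For every non-empty finite graph $G$ of maximum degree at most three whose vertices are constants outside $D$, there is $J\in\ssol(I,\Set)$ in which
\begin{enumerate}
\item $\rel{same}$ is an equivalence relation on the constants satisfying $\rel{node}$, and the vertices of $G$ form a set of representatives for it;
\item two such constants satisfy $\rel{edge}$ iff their representatives are adjacent in $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\lambda_1,\lambda_2,c^1,c^2$ from Lemma~\ref{lem:twins}. Let $D$ consist of an unused constant $\star$ and of the constants of $I$, $\Sigma$ and $\Run^\circ$. The \emph{graph of} a set of target facts has its constants outside $D$ as vertices, two of them being adjacent if they occur in a common fact. Bounded distances and bounded sizes of balls in this graph are FO-definable.

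\emph{Choice of the parameters.} For $h\in\{1,2\}$, chain copies of the block of $\lambda_h$ as in pumping, but with one copy for each integer $i$, and with all constants outside $C\cup P$ fresh. Let $\Gamma_h$ be the graph of the resulting facts. Its vertices are the constants $\nu_i(c)$ with $c$ born in the block, and we say that $\nu_i(c)$ has \emph{level} $i$. We write $c^h_i$ for $\nu_i(c^h)$.

Levels are finite, the levels of adjacent vertices differ by at most one, and shifting levels is an automorphism. Furthermore, $\Gamma_h$ is connected. Indeed, the vertices of a step form a clique, because its head is a single atom, and by Lemma~\ref{lem:pump} each step shares a vertex with its parent. So there is $\delta\geq1$ such that, in both graphs, vertices whose levels differ by at most one are at distance at most $\delta$.

Let $\beta_h(r)$ be the size of the ball of radius $r$ around $c^h_0$ in $\Gamma_h$. We have $r+1\leq\beta_h(r)=O(r)$. Since $\beta=\beta_1+\beta_2$ grows linearly, there is $r\geq1$ with $\beta(r+\delta)<\beta(r)+r$. Then $\beta_h(r+\delta)<\beta_h(r)+r$ for both $h$, and thus
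\begin{equation}\label{eq:balls}
M:=\max_h\beta_h(r+\delta)<\beta_1(r)+\beta_2(r)-1.
\end{equation}
Every vertex of $\Gamma_h$ is within distance $\delta$ of some $c^h_i$, so every ball of radius $r$ in $\Gamma_h$ has at most $M$ vertices. Put $L=4r+3\delta+1$. Let $g_h$ be the least positive integer such that $c^h_0$ and $c^h_{g_h}$ are at distance at least $L$. This distance is at most $L+\delta$. The three formulas are as follows, with distances measured in the graph of the instance:
\[
\begin{array}{ll}
\rel{node}(u): & \text{the ball of radius $r$ around $u$ has more than $M$ vertices;}\\
\rel{same}(u,v): & \mathrm{dist}(u,v)\leq2r;\\
\rel{edge}(u,v): & 2r<\mathrm{dist}(u,v)\leq L+\delta+2r.
\end{array}
\]

\emph{Construction of $J$.} Partition the edges of $G$ into linear forests $E_1,E_2$. For each $h$, order the vertices of $G$ so that every edge of $E_h$ joins consecutive vertices. Assign increasing levels $i_h(v)$ to the vertices in this order, leaving a difference of $g_h$ between consecutive vertices joined in $E_h$, and of $2L$ between other consecutive vertices. The first value of $i_1$ is $2L+1$, and the first value of $i_2$ exceeds the last value of $i_1$ by $2L$. Let $n$ exceed the last value of $i_2$ by $2L+1$.

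Pump the one or two loops $n$ times, with fresh constants outside $D$ and $G$. The \emph{ports} of a vertex $v$ are $c^1_{i_1(v)}$ and $c^2_{i_2(v)}$. For every $v$, replace both its ports by $v$.

This replacement keeps triggers active, and we claim that it keeps them distinct. Since $c^1,c^2$ are internal, each port occurs in only one copy, and each copy has at most one port. So, if two triggers become equal, one is obtained from the other by exchanging the two ports of some vertex. Their other constants are common to the two copies. These copies are neither first nor last and share no fresh constant. Hence, the common constants lie in $C\cup P$ for both loops, and were not renamed. The originals of the two triggers are therefore distinct triggers of $\Run^\circ$ that differ only in having $c^1$ in place of $c^2$. But then $\kappa$ maps them to the same trigger, which is impossible as $\Run$ is a run.

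We thus have a run of $I$. Complete it with the witness $\star$, and let $J$ be the result. By Lemma~\ref{lem:runs}, $J\in\ssol(I,\Set)$. The completion does not change the graph. To see this, note that by Lemma~\ref{lem:pump} only constants of $D$ occur at positions of finite rank before the completion. This remains true afterwards, because a frontier variable of a target TGD can reach such a position only from positions of finite rank. Hence, every added anchor has all its constants in $D$. For an added linear step, the constants of the head outside $D$ already occur together in the fact that activates it.

\emph{Correctness.} Let $\Gamma$ be the graph of the pumped run. It is an induced subgraph of $\Gamma_1$ if $\lambda_1=\lambda_2$, and of the disjoint union of $\Gamma_1$ and $\Gamma_2$ otherwise. It contains all vertices within distance $2L$ of a port. The graph of $J$ is obtained from $\Gamma$ by identifying the two ports of each vertex.

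Call $c^h_{i_h(u)}$ and $c^h_{i_h(v)}$ \emph{linked} if $\{u,v\}\in E_h$. Linked ports are at distance between $L$ and $L+\delta$. We claim that any other two distinct ports in the same $\Gamma_h$ are at distance at least $2L-2\delta$ in $\Gamma_h$, and hence in $\Gamma$. We use induction on the number of ports of $\Gamma_h$ at intermediate levels. If there is none, the two levels differ by at least $2L$. If $z$ is such a port, every path between the two ports visits the level of $z$, and thus passes within distance $\delta$ of $z$. By induction, both ports are at distance at least $L$ from $z$, and the claim follows.

In the graph of $J$, a shortest path between distinct vertices of $G$ splits into paths of $\Gamma$ between distinct ports. So adjacent vertices of $G$ are at distance between $L$ and $L+\delta$, and distinct non-adjacent ones are at distance at least $2L-2\delta$.

The ball of radius $r$ around a vertex of $G$ consists of the balls around its two ports, glued at their centers. By~\eqref{eq:balls}, the vertex satisfies $\rel{node}$. A ball of radius $r$ containing no vertex of $G$ is a ball of $\Gamma$, and has at most $M$ elements. Hence, every constant satisfying $\rel{node}$ is within distance $r$ of a vertex of $G$, which is unique. Two such constants are at distance at most $2r$ if their vertices coincide, between $L-2r$ and $L+\delta+2r$ if their vertices are adjacent, and at least $2L-2\delta-2r$ otherwise. Since $L>4r+3\delta$, these three ranges are disjoint, and the lemma follows.
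\end{proof}

We also need a folklore form of Trakhtenbrot's theorem. An \emph{$n$-path} is a relation of the form $\{(v_0,v_1),\ldots,(v_{n-1},v_n)\}$, with $v_0,\ldots,v_n$ distinct.

\begin{lemma}\label{lem:halting}
There are a $\Sigma^0_1$-complete set $U$ of positive integers and an FO sentence $\psi$, about graphs with an additional binary relation $\rel{Path}$, such that the following holds for all $n\geq1$. If $n\in U$, then $\psi$ has a finite model of maximum degree at most three in which $\rel{Path}$ is an $n$-path. If $n\notin U$, then $\psi$ has no finite model in which $\rel{Path}$ is an $n$-path.
\end{lemma}
\begin{proof}
Take a deterministic Turing machine that never moves left of its first cell, and such that the set $U$ of those $n\geq 1$ for which it halts on $1^{n+1}$ is $\Sigma^0_1$-complete. We first consider structures made of cells, with partial injections $\rel{right}$ and $\rel{up}$, in which each cell is labeled by a tape symbol and possibly a state. Let $\psi_0$ state the following.
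\begin{itemize}
\item $\rel{Path}$ is contained in $\rel{right}$ and spells the initial configuration. Its first cell $o$ has no predecessor under $\rel{right}$ or $\rel{up}$. A right neighbor of its last cell carries a special copy of the blank symbol, and so does a right neighbor of any cell with that symbol.
\item If $y=\rel{right}(x)$, then $\rel{up}(x)$ is defined iff $\rel{up}(y)$ is, and in that case $\rel{up}(y)=\rel{right}(\rel{up}(x))$. If $x$ has no left (resp., right) neighbor, neither has $\rel{up}(x)$.
\item The label of $\rel{up}(x)$ is obtained by the transition function from the labels of $x$ and its left and right neighbors, with special blanks read as ordinary ones. A cell with a non-halting state has a right and an upper neighbor.
\end{itemize}
A halting computation gives a rectangular model. If the machine does not halt, then in a finite model the cell $\rel{up}^j(o)$ would exist and start a row spelling the $j$-th configuration, for every $j$. These cells would be pairwise distinct, which is impossible.

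To encode a rectangle as a graph, add to each label the two coordinates of the cell modulo three. Then $\rel{right}$ and $\rel{up}$ are definable from the labels and the undirected neighbor relation. Number the labels $4,\ldots,k$, and replace each cell by a cycle whose length is its label. Join the cycles of neighboring cells by paths of length $k+1$, attached at distinct vertices, and place $\rel{Path}$ on one vertex of each of its cells. The graph has maximum degree at most three. Its cycles of length at most $k$ are exactly the cells, and two cells are neighbors iff they are at distance $k+1$. Let $\psi$ state that these FO definitions yield a well-defined structure of cells, that the vertices of $\rel{Path}$ lie in pairwise distinct cells, and that this structure satisfies $\psi_0$.
\end{proof}

For a fixed query, the input of a reduction has to pass from the source to the target, and a setting need not allow this. For instance, if all source-to-target TGDs have an empty frontier, then $\ssol(I,\Set)$ depends only on which of them are active, and each fixed Boolean query is trivial to answer. We therefore let $\Set^+$ be the extension of $\Set$ with the source-to-target TGD
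\[
\rel{In}(x,y)\rightarrow\rel{Copy}(x,y),
\]
where both relations are fresh. We can now state the main result of the paper.

\begin{theorem}\label{thm:dichotomy}
Consider an almost-linear setting $\Set$.
\begin{enumerate}
\item If $\Set$ is tame, then $\SCERT(\Set)$ is decidable, and all problems $\SCERT(\Set,Q)$ and $\SCERT(\Set^+,Q)$ are in $\coNP$.
\item If $\Set$ is not tame, then $\SCERT(\Set)$ is $\Pi^0_1$-complete, already for one fixed source instance, and $\SCERT(\Set^+,Q)$ is $\Pi^0_1$-complete for some Boolean query $Q$.
\end{enumerate}
Moreover, $\Set$ is tame iff no source instance $I$ has a run with more than $p_\Set(|I|)$ clashing steps.
\end{theorem}
\begin{proof}
If $\Set$ is tame, so is $\Set^+$. Indeed, the copying TGD adds linearly many steps, which have no new constants, and each constant in the relation $\rel{In}$ makes at most one otherwise regular step clash. So Item~1 follows from Theorem~\ref{thm:upper}.

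If $\Set$ is not tame, some $I$ has a run with more than $p_\Set(|I|)$ clashing steps. We show that the existence of such a run implies the conclusion of Item~2. By Item~1, this also proves the last claim. Both problems are in $\Pi^0_1$, since complete runs can be enumerated.

Take the formulas of Lemma~\ref{lem:graphs}, and $U,\psi$ from Lemma~\ref{lem:halting}. Let the sentence $\chi$ state that $\rel{same}$ is an equivalence on $\rel{node}$ on whose classes $\rel{edge}$ induces a well-defined graph, that the constants in $\rel{Copy}$ satisfy $\rel{node}$ and are pairwise inequivalent, and that the graph satisfies $\psi$ when $\rel{Path}$ is the image of $\rel{Copy}$. Let $I_n$ be $I$ together with an $n$-path in $\rel{In}$ on constants outside $D$. The supported solutions of $I_n$ w.r.t.\ $\Set^+$ are those of $I$ w.r.t.\ $\Set$, extended with this path in $\rel{Copy}$.

If one of them satisfies $\chi$, then $\psi$ has a finite model in which $\rel{Path}$ is an $n$-path, so $n\in U$. Conversely, let $n\in U$. Take the model given by Lemma~\ref{lem:halting}, and name its vertices by constants outside $D$ so that $\rel{Path}$ is the path of $I_n$. Lemma~\ref{lem:graphs} then yields a supported solution satisfying $\chi$. Hence, $Q=\neg\chi$ is certainly true over $I_n$ iff $n\notin U$.

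For $\SCERT(\Set)$, we keep $I$ fixed. Given $n$, we use the query stating that there are no distinct $v_0,\ldots,v_n$ such that $\chi$ holds with $\rel{Copy}(x,y)$ replaced by $\bigvee_{i<n}(x=v_i\wedge y=v_{i+1})$. By the same argument, this query is certainly true over $I$ iff $n\notin U$.
\end{proof}

\section{Classifying Linear Settings}

In this section, we show that for linear settings the boundary is decidable, and we also identify the tractable case. Note that the anchors of a linear setting are just its source-to-target steps.

\begin{lemma}\label{lem:decide}
It is decidable whether a linear setting is tame.
\end{lemma}
\begin{proof}
Let $k=p_\Set(2m)$. We claim that $\Set$ is not tame iff some instance with at most $2m$ facts has a run with more than $k$ clashing steps. The ``if'' direction follows from Theorem~\ref{thm:dichotomy}. For the converse, note that all but $|\dom(I)|$ clashing steps of a run of $I$ share a new constant with another step. Assign to each of these steps the pair formed by its own tree and the tree of one such partner. The forest has polynomially many trees, while the number of clashing steps has no polynomial bound. So, in some run, more than $k$ steps get the same pair. These trees form a run of the at most $2m$ source facts that activate their roots, and the steps still clash in it.

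Appending a step to a run creates at most $w+1$ clashing steps. Thus, if a run as in the claim exists, one of its prefixes has between $k+1$ and $k+w+1$ clashing steps. By Lemmas~\ref{lem:rank} and~\ref{lem:tree}, the treewidth of its encoding has a computable bound. Having at most $2m$ source facts and more than $k$ clashing steps is an FO property of encodings, so (F2) applies.
\end{proof}

A step is \emph{existential} if its TGD has an existential variable. A setting is \emph{rigid} if the number of existential steps in a run is bounded independently of the source instance. Only existential steps can clash, so rigid linear settings are tame.

\begin{theorem}\label{thm:trichotomy}
For every linear setting $\Set$, exactly one of the following holds, and it is decidable which.
\begin{enumerate}
\item $\Set$ is rigid, and $\SCERT(\Set^+,Q)$ is in $\PTIME$ for every $Q$.
\item $\Set$ is tame but not rigid, and $\SCERT(\Set^+,Q)$ is in $\coNP$ for every $Q$ and $\coNP$-complete for some $Q$.
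\item $\Set$ is not tame, and $\SCERT(\Set^+,Q)$ is undecidable for some $Q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that runs of $\Set$, and thus of $\Set^+$, have at most $k$ existential steps. Up to renaming constants that do not occur in $\Sigma$, $I$, $Q$ or $\bt$, there are polynomially many sets of at most $k$ existential steps with distinct triggers. For each set, we apply its steps and the non-existential steps for as long as possible, and we evaluate $Q$ if the run obtained is complete. This takes polynomial time and covers all supported solutions, up to renaming.

By Theorem~\ref{thm:dichotomy} and Lemma~\ref{lem:decide}, it remains to decide rigidity and to prove hardness when it fails. A \emph{branch} is a run made of a source-to-target step followed by target steps, each activated by the head of the previous one. We regard it as a run of an instance with at most $m$ facts. Up to renaming, there are finitely many branches of each length, and they can be listed. Let $\ell=1+(d+1)B(1,1)$, and consider two decidable conditions:
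\begin{itemize}
\item[(a)] there is a branch of length $\ell$;
\item[(b)] there is a branch of length less than $\ell$ that ends with an existential step and has $\inp(s)\neq\emptyset$ for all its steps $s$.
\end{itemize}
If both fail, every existential step of a run lies fewer than $\ell$ levels below a step with $\inp(s)=\emptyset$. A run has at most $d$ steps of the latter kind, and steps have at most $d$ children. So $\Set$ is rigid.

We claim that if (a) or (b) holds, then for each $n\geq2$ we can build, in time polynomial in $n$, an instance $I_n$ having a run with at least $n$ constants outside $C\cup\dom(I_n)$. In particular, $\Set$ is not rigid. In case (a), among any $d+1$ consecutive target steps of the branch, one has a new constant. Otherwise, their triggers would all be over $C\cup\val(s)$, where $s$ is the preceding step. So the unfolding of the branch has a single piece, in which at least $B(1,1)$ private constants are born. Lemma~\ref{lem:loops} gives a loop with an internal constant, which we pump $n$ times, keeping the source fixed. In case (b), change the witnesses of the last step to an unused constant. Then take $n$ copies of the branch and its source that share only the constants of $C$. Their triggers are distinct, because each has a constant outside $C$.

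We now reduce from the NP-complete problem of deciding whether a directed graph has a kernel, i.e., a set $X$ of vertices that contains a vertex iff it contains none of its in-neighbors~\cite[Problem GT57]{GJ79}. We may assume that the graph has $n\geq2$ vertices, none of them isolated, which are constants outside $C\cup\dom(I_n)$. Add its arcs to $I_n$ as the relation $\rel{In}$. Let $Q$ state that the vertices occurring in some fact over $\Trg$ do not form a kernel of $\rel{Copy}$. By completing the run above and renaming its constants outside $C\cup\dom(I_n)$, we can make these vertices any set we like. Hence, $Q$ is certainly true iff there is no kernel.
\end{proof}

For inclusion dependencies, the classification takes an explicit form. An \emph{inclusion dependency} (ID) is a linear TGD with a non-empty frontier, no constants, and no variable repeated within an atom. In an \emph{ID setting}, $\Sigma_t$ consists of IDs, and $\Sigma_{st}$ consists of one TGD for each target relation, copying to it a separate source relation. We assume that distinct IDs use distinct variables. An existential variable is \emph{expansive} if its ID is not bounded.

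\begin{theorem}\label{thm:ids}
An ID setting is rigid iff it has no existential variables. It is tame iff either it has no expansive variable, or it has exactly one and the ID containing it has a single frontier variable.
\end{theorem}
\begin{proof}
The first claim holds because $n$ source facts with disjoint constants can provide any ID with $n$ triggers. We prove the second one.

\emph{(If direction)} Without expansive variables, there are polynomially many existential steps by Lemma~\ref{lem:rank}. So let $z$ be the only expansive variable, and let its ID $\rho$ have a single frontier variable. As $\rho$ is not bounded, the dependency graph has a cycle with a special edge. Every special edge of this cycle comes from $\rho$. Hence, a path of normal edges leads from the head position of $z$ to the body position of the frontier variable.

Extending a run preserves clashes, so it suffices to consider complete runs. In such a run, every witness of $\rho$ travels along this path and becomes a frontier value of $\rho$. The steps of $\rho$ thus define a function $f:F\rightarrow F$ on the finite set of its frontier values. Let $K$ consist of $\dom(I)$ and of the witnesses of bounded IDs. Then $K$ has polynomial size, and $F\setminus f(F)\subseteq K$. At most $2(|F|-|f(F)|)\leq2|K|$ steps of $\rho$ share their witness with another step of $\rho$. The other clashing steps of $\rho$ have distinct witnesses in $K$. So the setting is tame.

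\emph{(Only if direction)} Let $I$ have one fact for each source relation, with all constants distinct. For a given run, let $N(\pi)$ be the number of constants at the position $\pi$.

Assume first that there are two expansive variables. Fix a pool of $n$ constants outside $\dom(I)$, and a further constant $\star$. Build a complete run as follows. In each step, each existential variable takes a pool constant that it has not taken before and that does not occur elsewhere in the step. If there is none, the variable takes $\star$ and is called \emph{exhausted}. An exhausted variable has taken at least $n-w$ pool constants.

For a normal edge $(\pi,\pi')$, we have $N(\pi')\geq N(\pi)$. For a special edge $(\pi,\pi')$ due to a variable $z$, the ID of $z$ has at least $N(\pi)$ steps. So either $z$ is exhausted and $N(\pi')\geq n-w$, or $N(\pi')\geq N(\pi)+1$, counting the constant copied from $I$. It follows that every cycle with a special edge has a position $\pi$ with $N(\pi)\geq n-w$, and that this inequality spreads to all positions of infinite rank. Thus, every expansive variable takes at least $n-w$ pool constants, each of which is new in its step. Two expansive variables then share at least $n-2w$ constants, and at least $(n-2w)/w$ steps clash. As $I$ is fixed and $n$ is arbitrary, the setting is not tame.

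Assume now that there is exactly one expansive variable, and that its ID $\rho$ has at least two frontier variables. Consider the runs of $I$ in which all witnesses are distinct unused constants. No such run is complete, as $N$ would strictly increase around a cycle with a special edge. The other IDs with existential variables have boundedly many steps, so these runs have arbitrarily many steps of $\rho$.

In such a run, no constant is repeated within a fact. A witness shares a fact with an older constant only if both occur in the step that introduces the witness. By greedy coloring with $w$ colors, there is a set $X$ containing at least a $1/w$ fraction of the witnesses of $\rho$, no two of which share a fact. Take two disjoint copies of $I$ and of the run, and identify the two copies of each element of $X$. Triggers from different copies can become equal only if they are over $X$. This does not happen for $\rho$, whose triggers contain two constants of a common fact. Nor does it happen for bounded IDs, since the witnesses of $\rho$ occur only at positions of infinite rank. The remaining IDs have no witnesses, so equal triggers give identical steps, and we drop the later one. We obtain a run of a fixed instance with at least $|X|$ clashing steps. Hence, the setting is not tame.
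\end{proof}

\begin{example}
Consider the ID settings whose only target TGD is, respectively,
\[
R(x,y)\rightarrow R(y,x),\qquad R(x,y)\rightarrow\exists z\,R(y,z),\qquad R(x,y,z)\rightarrow\exists u\,R(y,z,u).
\]
By Theorem~\ref{thm:ids}, they fall into cases 1, 2 and 3 of Theorem~\ref{thm:trichotomy}, in this order.
\end{example}

\section{Dealing with Larger Heads and Bodies}

We now show that Theorem~\ref{thm:dichotomy} does not survive if linear TGDs are given a second head atom or a second body atom. Recall that a $\coNEXP$-complete problem is decidable and, by the non-deterministic time hierarchy theorem, is not in $\coNP$.

\begin{theorem}\label{thm:limits}
There are settings $\Set_1,\Set_2$ without EGDs such that, for $i\in\{1,2\}$, $\SCERT(\Set_i^+,Q)$ is in $\coNEXP$ for every $Q$ and is $\coNEXP$-complete for some $Q$. The only target TGD of $\Set_1$ has one body atom and two head atoms. The target TGDs of $\Set_2$ have at most two body atoms and one head atom.
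\end{theorem}
\begin{proof}
We use the following NEXPTIME-complete problem~\cite{Boas97}. Given $n$ in unary, a set of tiles with horizontal and vertical compatibility relations, and a corner tile, decide whether the $2^n\times2^n$ square can be tiled with that tile at the origin. In the source, a unary relation $V$ holds two groups of $n$ bit positions, the tiles, and a flag. Further relations describe the roles of these elements, a linear order on each group, the compatibilities and the corner tile. Both settings copy all source relations to the target, and $V'$ is the copy of $V$.

Given a relation $\rel{Mem}(c,x)$ with $c\in V$, call $x$ a \emph{cell} if it is related to the flag. The bit positions related to $x$ give its two coordinates. An FO sentence $\varphi$ can state that each cell is related to exactly one tile, that cells with equal coordinates have equal tiles, that some cell with coordinates $(0,0)$ has the corner tile, and that each cell has compatible right and upper neighbors, unless the respective coordinate is maximal. If $\varphi$ holds, there is a tiling. So the query $\neg\varphi$ is $\coNEXP$-hard, provided that every tiling is represented in this way in some supported solution.

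The setting $\Set_1$ has the additional TGDs
\[
V(c)\rightarrow\exists x\,\rel{Mem}(c,x),\qquad
\rel{Mem}(c,x)\rightarrow\exists z\,\rel{Mem}(c,z),\rel{Mem}'(c,x).
\]
For each $c$, a run can enumerate any non-empty finite set. Hence, in a supported solution, $\rel{Mem}=\rel{Mem}'$ is an arbitrary finite relation whose first projection is $V$. Every tiling is represented, using one extra element related to all of $V$ except the flag. For the upper bound, let $q\geq1$ bound the quantifier rank of $Q$. Among the constants not occurring in $I$, $Q$ or $\bt$, keep $q$ for each set of $\rel{Mem}$-predecessors, or all of them if there are fewer. This yields a supported solution of exponential size. By an Ehrenfeucht--Fra\"iss\'e game, it does not change whether $\bt$ is an answer to $Q$.

The setting $\Set_2$ has instead the following additional TGDs, where $0$ and $1$ are constants:
\[
\begin{array}{ll}
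V(j)\rightarrow\exists i,f\,\rel{Pred}(j,i,f), &
\rel{Ch}(j,x,y,z)\rightarrow\rel{Lev}(j,y),\\
\rel{Pred}(j,i,0)\rightarrow\exists x\,\rel{Lev}(j,x), &
\rel{Ch}(j,x,y,z)\rightarrow\rel{Lev}(j,z),\\
\rel{Pred}(j,i,1),\rel{Lev}(i,x)\rightarrow\exists y,z\,\rel{Ch}(j,x,y,z),\quad &
\rel{Lev}(j,x),V'(c)\rightarrow\exists b\,\rel{Bit}(c,x,b).
\end{array}
\]
Each $j$ has at most one fact $\rel{Pred}(j,i,f)$. It obtains a $\rel{Lev}$-fact only if $f=0$, or if $f=1$ and $i$ obtained one earlier. In the first case $j$ has one such fact, and in the second it has at most twice as many as $i$. Thus, each $j$ has at most $2^{|V|-1}$ of them, and all runs have at most exponential length. Guessing a run gives the upper bound. By arranging $V$ in a chain, we obtain at least $2^{|V|-1}\geq2^{2n}$ distinct values $x$. On these, the relation $\rel{Mem}(c,x)$ defined as $\rel{Bit}(c,x,1)$ can be chosen freely, so every tiling is represented.
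\end{proof}

\section{Connections with Other Work and Next Steps}

The closest work is~\cite{CGMT23}, from which we take the semantics and its description by a non-deterministic chase. The upper bound there relies on all runs being short, whereas Theorem~\ref{thm:upper} allows runs of unbounded length. The undecidability proof there, adapted from~\cite{HLS11}, designs one setting for the purpose. In Theorem~\ref{thm:dichotomy} the setting is given, and only the query and the source are ours to choose.

Several of our tools are borrowed. Relaxing a syntactic condition at positions of finite rank follows the definition of weakly-sticky TGDs~\cite{CGP12}. The closure under lowest common ancestors and the replacement of parts with small boundaries are the protrusion techniques of kernelization~\cite{BFLPST16,FLMS12}. Repeatable portions of linear derivations are also the basis of termination tests for the chase~\cite{CGP15}, although Examples~\ref{ex:manager} and~\ref{ex:terminating} show that termination and tameness are incomparable. The boundary in Theorem~\ref{thm:ids} resembles the classical one between FO logic with one unary function, which is decidable, and FO logic with two unary functions or one binary function, which is not~\cite{BGG97}.

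Other non-monotonic semantics for TGDs have been studied for whole classes of rules. Gottlob et al.~\cite{GHKL21} prove decidability of FO queries for guarded rules under a stable model semantics in which distinct Skolem terms denote distinct values. This excludes the clashes that cause undecidability here. Alviano et al.~\cite{AMP17} define stable models without Skolemization, and analyze the weakly-acyclic, guarded and sticky classes. Di Stefano et al.~\cite{DMOS25} show that reasoning over minimal models is undecidable for the description logic $\mathcal{EL}$, and study acyclicity conditions as a remedy. In contrast, our results classify individual settings.

Some questions remain open. We decide tameness only for linear settings, and we have not determined the complexity of doing so. Our undecidability theorem assumes that there are no EGDs, and it would be interesting to know when keys make a setting that is not tame decidable. Finally, by Theorem~\ref{thm:limits}, a classification of TGDs with one body atom and arbitrary heads must have further levels, which we do not know.

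\end{document}
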